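# Asymmetric Minwise Hashing Without Knowing the Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric minwise hashing removes the length bias of minhash by padding every document to a common size $M$. The collision probability then depends only on the overlap $a$ with the query, and is of order $a/M$. Padding needs the exact number of distinct words in the document, which a small streaming sketch does not provide. We determine, up to logarithmic factors, what it costs to do without this number.

With fully random hash functions, a mergeable sketch of $k+1$ words, $k\le M$, gives a collision probability that is *exactly* independent of the document length and is of order $ka/M^2$. Conversely, suppose the vocabulary has at least $M^6$ words and the document is hashed by any streaming algorithm whose passes times bits of memory is $S\le M/\mathrm{polylog}\,M$. If the collision probability is exactly independent of the length and vanishes on disjoint sets, then it is $O(aS\log^4M/M^2)$ for $a\le M/2$. Both bounds extend to schemes with a bias of $e^{-d}$, with $Md$ in place of $M^2$, for suitable $d\le M$. The lower bound comes from an extrapolation theorem for small-memory algorithms, proved by analytic continuation.

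## 1 Introduction

Minwise hashing (minhash) [4] is a standard way to index sets. Much of its appeal is that it is *mergeable*: the hash of a union is computed from the hashes of the parts. A document can be read once, in pieces, with repeated words, and it never has to be stored.

### 1.1 Length Bias and Padding

Let $x$ be the set of words of a document and $q$ a query, over a vocabulary of $D$ words. Write $f_x=|x|$, $f_q=|q|$ and $a=|x\cap q|$. Minhash makes $x$ and $q$ collide with probability $a/(f_x+f_q-a)$, so long documents are penalized.

Shrivastava and Li [15] remove this penalty for sets of size at most $M$. They add $M-f_x$ dummy words to the document and $M-f_q$ different dummy words to the query. The collision probability becomes $a/(2M-a)$.

### 1.2 Shortcomings of Padding on Streams

The text "to be or not to be" has six words, but $f_x=4$. Padding needs the second number, and counting distinct words exactly takes linear memory [2]. So the corrected hash no longer comes from a small mergeable sketch. The other length-unbiased scheme in [15] samples one coordinate. It needs one bit of memory, but collides with probability $a/D$, which is negligible for large vocabularies.

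A hash could cancel the length without ever determining it. This suggests the following question.

> *If the document is a stream and memory is small, how large can a length-unbiased collision probability be?*

### 1.3 Our Contributions

**Two minhashes suffice to cancel the length exactly.** The first selects a word, and the second decides whether to keep it. The collision probability is $\frac14(e^{a/(3M^2)}-1)$ for every vocabulary (Theorem 1).

**More memory gives proportionally more collisions.** For $1\le k\le d\le M$, a mergeable sketch of $k+1$ words gives collision probability $\Omega(ka/(Md))$ with bias at most $e^{-d}$. There is no bias when $d=M$ (Theorem 2).

**No streaming algorithm does much better.** Let $S$ be the number of passes times the bits of memory. Assume $D\ge M^6$, $a\le M/2$ and $CS\ln^3M\le d\le M$ for a large constant $C$. A scheme with bias at most $e^{-d}$ then has squared Hellinger gap $O(aS\ln^4M/(Md))$ between overlap $a$ and overlap $0$ (Theorem 4). For such vocabularies, an exactly unbiased scheme matching the rate of [15] needs $S=\Omega(M/\ln^4M)$.

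The main tool (Theorem 3) concerns arbitrary streaming algorithms over a vocabulary of polynomial size. If the acceptance probability is the same on all texts with at most $M$ distinct words, it remains nearly the same on random texts of length about $M^2/S$, up to logarithmic factors. This also shows that $M^2/S$ is, up to logarithmic factors, the smallest possible range of an exactly unbiased distinct-count estimator (Corollary 2).

## 2 Background

### 2.1 Streaming Hashes and Length Bias

A *text* is a nonempty sequence of words, and $x$ is the set of words occurring in it. A streaming algorithm makes $p\ge1$ passes and carries $B\ge1$ bits from each word to the next. Its *cost* is $S=pB$.

The algorithm may use the text length, its position, the pass number and a read-only random seed of any size. Its output is a function of its last state and the seed. Computation is free. As usual in the analysis of minhash, the seed supplies fully random hash functions.

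Following the asymmetric LSH (ALSH) framework [14], documents are hashed by $h$ and queries by $g$, with a common seed. Private coins are regarded as part of the seed. Our lower bound restricts only $h$.

**Definition 1.** The pair $(h,g)$ has *bias at most $\epsilon$*, with *law* $\Phi$ taking values in $[0,1]$, if
$$|\Pr(h(w)=g(q))-\Phi(a)|\le\epsilon$$
for every text $w$ with $f_x\le M$ and every nonempty query with $f_q\le M$. The law may depend on $f_q$. The pair is *length-unbiased* if $\epsilon=0$.

### 2.2 Bottom-$k$ Sketches

Give each word an independent uniform value in $(0,1)$. The bottom-$k$ sketch [4, 6] keeps the $k$ words of smallest value, and it is mergeable. For a set of size $n\ge k$, the $k$-th smallest value $T$ has the Beta$(k,n-k+1)$ distribution, which gives the following.

**Fact 1.** The distribution function and negative moments of $T$ are
$$G_n(t)=\sum_{j=k}^n(-1)^{j-k}\binom{j-1}{k-1}\binom nj t^j,\qquad \mathbb E\,T^{-i}=\binom ni\Big/\binom{k-1}{i}\quad(0\le i<k).$$

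Thus $(k-1)/T$ is unbiased for $n$ when $k\ge2$ [3]. It is unbounded, so it cannot be used as a probability. Capping it leaves a bias exponentially small in $k$. Accordingly, the case $d\approx k$ of Theorem 2 is what standard sampling would lead one to expect, and our interest is in $d\gg k$.

### 2.3 Chebyshev Interpolation

Chebyshev polynomials are a familiar tool for estimating the number of distinct elements from samples [16]. We use a classical coefficient bound of V. A. Markov and include its proof.

**Fact 2.** Let $t_i=\Lambda\sin^2(i\pi/2d)$ for $0\le i\le d$, where $\Lambda>0$. If $U(t)=\sum_{j\le d}c_jt^j$ satisfies $|U(t_i)|\le1$ for all $i$, then $|c_j|\le(4d^2/\Lambda)^j/(2j)!$.

*Proof.* The nodes are nonnegative and increasing. So the coefficient of $t^j$ in the $i$-th Lagrange basis polynomial is zero or has sign $(-1)^{i+j}$. Hence $|c_j|$ is largest when $U(t_i)=(-1)^i$. In that case $U$ is the degree-$d$ Chebyshev polynomial evaluated at $1-2t/\Lambda$, and $|c_j|=(4/\Lambda)^j\prod_{i<j}(d^2-i^2)/(2j)!$. ∎

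Let $I_T$ be the polynomial of degree at most $d$ with $I_T(t_i)=\mathbf 1[T\le t_i]$ for all $i$. When $\Lambda\le1$, its expectation is the interpolant of $G_n$ at these nodes. In particular, $\mathbb E I_T=G_n$ if $n\le d$.

### 2.4 Earlier Lower Bounds

The closest work we know is that of Jayaram, Woodruff and Zhou [9] on samplers with exactly prescribed output probabilities. They prove that additive error $\gamma$ requires $\Omega(\min\{D,\log(1/\gamma)\})$ bits when deletions are allowed, and they give sublinear-space exact samplers for insertion-only streams. Our lower bound holds for insertion-only streams.

It does not follow from the known bounds for counting distinct elements [2, 8], which tolerate constant error probability. Indeed, Theorem 2 attains the rate $\Omega(a/M)$ with inverse-polynomial bias using $O(\log M)$ words.

Three ingredients of our proof have earlier sources.

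- Treating an acceptance probability as a polynomial in a parameter of the input distribution follows Aaronson and Shi [1].
- Bounding a polynomial by harmonic measure is used in trace reconstruction and population recovery [7, 10, 12], following Borwein and Erdélyi [5].
- The bit-reversal order appears in data structure lower bounds [11].

## 3 A Construction from Two Minhashes

### 3.1 Cancelling the Length by Rejection

Let $\pi$ give each word an independent exponential value of mean one. The minimum of $\pi$ on a set of size $n$ exceeds $s$ with probability $e^{-sn}$. We cancel this factor with a coin whose success probability is proportional to $e^{sn}$.

Suppose that for each $s\in[0,\sigma]$ we have a function $Z_s\in[0,2]$ of a bottom-$k$ sketch. A document is hashed as follows.

1. Keep the word $u$ that minimizes $\pi$, and an independent bottom-$k$ sketch.
2. Put $s=\pi(u)$. If $s\le\sigma$, output $u$ with probability $Z_s/2$.
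3. Otherwise output a special symbol $\bot_P$.

A query is hashed in the same way and with the same $\pi$. It uses its own independent bottom-$k$ hash function, its own coin, and a different symbol $\bot_Q$. Each side stores $k+1$ words, and both sketches are mergeable.

**Lemma 1.** Let $0\le\epsilon<1$. Suppose $\mathbb EZ_s\in(1\pm\epsilon)e^{sn}$ for all $s\le\sigma$ and all sets of size $1\le n\le M$. Then the collision probability lies in $(1\pm\epsilon)^2\cdot\frac14(e^{\sigma a}-1)$.

*Proof.* Both sides select the same word exactly when the minimizer of $\pi$ on $x\cup q$ lies in $x\cap q$. This happens with minimum value $s$ at density $ae^{-s(f_x+f_q-a)}$. Given $\pi$, the two acceptance events are independent. For $\epsilon=0$ the collision probability is therefore
$$\int_0^\sigma ae^{-s(f_x+f_q-a)}\,\frac{e^{sf_x}}2\,\frac{e^{sf_q}}2\,ds=\frac{e^{\sigma a}-1}4 .$$
For $\epsilon>0$, the integrand changes by a factor in $(1\pm\epsilon)^2$. ∎

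**Theorem 1.** There is a length-unbiased scheme, computed from a mergeable sketch of two words, with law $\Phi(a)=\frac14(e^{a/(3M^2)}-1)$.

*Proof.* Take $k=1$, $d=M$, $\Lambda=1$ and $\sigma=1/(3M^2)$. For $s\le\sigma$ put $\delta=e^s-1\le0.4/M^2$, and define
$$Z_s=1-I_T(-\delta).$$
Here $G_n(t)=1-(1-t)^n$, so $\mathbb EZ_s=1-G_n(-\delta)=e^{sn}$ for $n\le M$. Since $I_T(0)=0$, Fact 2 gives
$$|Z_s-1|\le\cosh(2M\sqrt\delta)-1\le1 .$$
Apply Lemma 1. ∎

### 3.2 Shortcomings

The collision probability no longer depends on $D$, but its order is $a/M^2$. The next section shows how additional memory closes the gap to $a/M$.

## 4 Asymmetric Minwise Hashing from a Bottom-$k$ Sketch

### 4.1 The Length Correction

Fix integers $1\le k\le d\le M$ and set
$$\Lambda=\frac d{16M},\qquad \theta=\frac{k^2}{512Md},\qquad \delta_0=\frac\theta{4k}=\frac{k}{2048Md}.$$
For complex $\delta$ with $|\delta|\le\delta_0$, define $\phi(t)=(1+\delta/t)^{k-1}-1$ and
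$$b_j=\int_0^\theta\phi(t)\,jt^{j-1}\,dt+(-1)^{j-k}\delta^j\Big/\binom{j-1}{k-1}\qquad(j\ge k).$$
Define a linear functional on polynomials by $\mathcal L\big(\sum_j c_jt^j\big)=\sum_{j\ge k}c_jb_j$.

If the sketch holds fewer than $k$ words, it holds the whole set, and we put $Z=(1+\delta)^n$. Otherwise we put
$$Z=1+\phi(T)\,\mathbf 1[T>\theta]+\mathcal L(I_T).$$
The second term is a natural estimator with its unbounded part removed. The third restores the missing expectation by a bounded correction.

**Lemma 2.** For every set of size $n\le M$, we have $|Z-1|\le1$ and $|\mathbb EZ-(1+\delta)^n|\le e^{-d}/4$. If $d=M$, then $\mathbb EZ=(1+\delta)^n$.

*Proof.* If $n<k$, then $|Z-1|\le e^{\theta/4}-1\le1$ and the other claims are immediate. Assume $n\ge k$.

*Boundedness.* We have
$$\sum_{i=1}^{k-1}\binom{k-1}i|\delta/\theta|^i\le e^{1/4}-1<0.3 .$$
So $|\phi(t)|<0.3$ for $t\ge\theta$. Integrating term by term, and using $j/(j-i)\le j$ for $i<j$, gives
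$$|b_j|\le0.3\,j\theta^j+\theta^j/4\le j\theta^j .$$
Let $U=\sum c_jt^j$ have degree at most $d$ and be bounded by $1$ at the nodes. For $j\ge k$, Fact 2 and $(2j)!\ge(2j/e)^{2j}$ give
$$|c_j|\theta^j\le\frac{(k^2/8)^j}{(2j)!}\le(e^2/32)^j\le4^{-j}.$$
Since $\sum_{j\ge1}j4^{-j}=4/9$, every $U$ of degree at most $d$ satisfies
$$|\mathcal L(U)|\le\tfrac49\max_i|U(t_i)|.\tag{1}$$
Hence $|Z-1|\le0.3+4/9<1$.

*Expectation.* By Fact 1,
$$\mathbb E\phi(T)=\sum_{i=1}^{k-1}\binom ni\delta^i,\qquad \mathcal L(G_n)=\mathbb E\big[\phi(T)\mathbf 1[T\le\theta]\big]+\sum_{j\ge k}\binom nj\delta^j .$$
It follows that
$$\mathbb EZ-(1+\delta)^n=\mathcal L(\mathbb EI_T)-\mathcal L(G_n).$$
This vanishes when $n\le d$, and so always when $d=M$.

In general, let $H=\sum_{j>d}c_jt^j$ be the part of $G_n$ of degree above $d$, and let $\tilde H$ be its interpolant at the nodes. The difference above equals $\mathcal L(\tilde H)-\mathcal L(H)$. For $j>d$,
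$$|c_j|\Lambda^j\le2^{j-1}(eM/j)^j\Lambda^j\le\tfrac12(e/8)^j\le\tfrac12e^{-j}.$$
Thus $\sum_{j>d}|c_j|\Lambda^j\le0.3e^{-d}$, and (1) gives $|\mathcal L(\tilde H)|\le0.14e^{-d}$. Finally, $\theta\le\Lambda/32$ gives $|b_j|\le\Lambda^j/32$, so $|\mathcal L(H)|\le0.01e^{-d}$. ∎

### 4.2 The New ALSH

**Theorem 2.** Let $1\le k\le d\le M$ be integers and $\sigma=k/(4096Md)$. There is a scheme, computed from a mergeable sketch of $k+1$ words, whose collision probability lies in $(1\pm e^{-d})\Phi(a)$ whenever $f_x,f_q\le M$, where
$$\Phi(a)=\tfrac14(e^{\sigma a}-1)\ \ge\ \frac{ka}{2^{14}Md}.$$
If $d=M$, the collision probability is exactly $\Phi(a)$.

*Proof.* For $0\le s\le\sigma$ take $\delta=e^s-1\le2\sigma=\delta_0$. By Lemma 2, $Z$ lies in $[0,2]$. Its mean lies in $(1\pm e^{-d}/4)e^{sn}$, and equals $e^{sn}$ if $d=M$. Apply Lemma 1. ∎

The law is strictly increasing, so the exact scheme is an ALSH for binary inner products.

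## 5 Limits of Streaming Algorithms

### 5.1 From Few Words to Many

**Theorem 3.** Let $D\ge2$ and $1\le d\le M\le L$, where $M$ is an integer and $L\ge2$ is a power of two. Let $A(w)$ be the probability that an algorithm of cost $S$ accepts $w\in[D]^L$, and let $\mu\in[0,1]$. Suppose $|A(w)-\mu|\le e^{-d}$ for every $w$ with at most $M$ distinct words. Then, for uniformly random $W\in[D]^L$,
$$|\mathbb EA(W)-\mu|\le2\exp\Big(6S\ln(DL)\ln^2\frac{44L}M-\frac{dM}{72L}\Big).$$

The proof uses a one-parameter family of texts. Choose $y_0$ uniformly. Let each later $y_t$ repeat $y_{t-1}$ with probability $\tau$, and otherwise be a fresh uniform word. Write $y_t$ at the position obtained by reversing the $\log_2L$ binary digits of $t$, and call the resulting text $w(y)$.

Let $J$ be the $D\times D$ matrix with all entries $1/D$, and put $K=\tau I+(1-\tau)J$. Define
$$\psi(\tau)=\sum_{y}\big(A(w(y))-\mu\big)\,\frac1D\prod_{t=0}^{L-2}K(y_t,y_{t+1}).\tag{2}$$
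This is a polynomial in $\tau$, and $\psi(0)=\mathbb EA(W)-\mu$. For real $\tau$ close to $1$, the text has few distinct words and $\psi$ is tiny. Limited memory controls $\psi$ at complex $\tau$.

**Lemma 3.** For complex $|\tau|<1$,
$$\ln|\psi(\tau)|\le\frac{6S\ln(DL)}{1-|\tau|^2}.$$

*Proof.* Let $\lambda_0=2\ln(DL)/(1-|\tau|^2)$, which exceeds $2$. Let $\lambda<2\lambda_0$ be the least power of two with $\lambda\ge\lambda_0$. Then $|\tau|^\lambda\le1/(DL)$. Since $4\ln4<6$, it suffices to prove $|\psi(\tau)|\le4^{S\lambda}$.

Each row of $K$ has absolute sum at most $3$. So $|\psi|\le3^L$, which settles the case $\lambda>L$.

Suppose $\lambda\le L$ and put $m=L/\lambda$. Cut the text into $\lambda$ consecutive blocks of length $m$. Because of the digit reversal, these blocks are, up to order, the residue classes
$$Y_i=(y_i,y_{i+\lambda},\dots,y_{i+(m-1)\lambda}),\qquad0\le i<\lambda .$$

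Fix the seed, and record the state after each block in each pass. There are at most $2^{S\lambda}$ records. Consistency with a record is a separate condition on each block. So the indicator of acceptance is a sum of at most $2^{S\lambda}$ products $\prod_iE_i(Y_i)$, with each $E_i$ taking values in $\{0,1\}$.

Regard each $E_i$ as a diagonal matrix indexed by $[D]^m$, and write the factor $1/D$ in (2) as $J(y_{L-1},y_0)$. The total weight of one product is then
$$\operatorname{Tr}\Big(E_0K^{\otimes m}\,E_1K^{\otimes m}\cdots E_{\lambda-2}K^{\otimes m}\;E_{\lambda-1}\,(K^{\otimes(m-1)}\otimes J)\,\Pi\Big),$$
where $\Pi$ is the permutation matrix that cyclically shifts the $m$ coordinates.

The matrix $K$ is normal, with eigenvalue $1$ once and eigenvalue $\tau$ with multiplicity $D-1$. Its Schatten $\lambda$-norm therefore satisfies
$$1=\|J\|_\lambda^\lambda\le\|K\|_\lambda^\lambda\le1+D|\tau|^\lambda\le1+1/L .$$
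The matrices $E_i$ and $\Pi$ have operator norm at most $1$. Hölder's inequality for Schatten norms, $|\operatorname{Tr}(X_1\cdots X_\lambda)|\le\prod_i\|X_i\|_\lambda$, bounds the trace by $(1+1/L)^m\le e$.

The weights in (2) sum to $1$. Summing over records and averaging over the seed gives $|\psi(\tau)|\le e\,2^{S\lambda}+1\le4^{S\lambda}$. ∎

The digit reversal makes this one distribution factor at every block length, which lets us choose $\lambda$ according to $\tau$.

**Lemma 4.** Let $b,d\ge0$ and $0<\eta\le1$. Suppose a polynomial $\psi$ satisfies $\ln|\psi(\tau)|\le b/(1-|\tau|^2)$ for $|\tau|<1$, and $|\psi|\le e^{-d}$ on $[1-\eta,1)$. Then
$$\ln|\psi(0)|\le b\ln^2(2e/\eta)-d\eta/9 .$$

*Proof.* Substitute $\tau=(1-\zeta)/(1+\zeta)$, with $\zeta=\varrho e^{i\vartheta}$ in the right half-plane. Then
$$\frac1{1-|\tau|^2}=\frac{|1+\zeta|^2}{4\operatorname{Re}\zeta}\le\frac{\varrho+1/\varrho}{2\cos\vartheta}=\frac{\operatorname{Re}(\zeta+1/\zeta)}{2\cos^2\vartheta}.$$
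Put $\beta=\eta/2$, $\ell=\ln(1/\beta)$ and $\gamma=1+1/\ell$, so that $\beta^\gamma=\beta/e$. In the sector $|\vartheta|<\pi/(2\gamma)$ we have
$$\cos\vartheta\ge\sin\frac{\pi}{2(\ell+1)}\ge\frac1{\ell+1}.$$
So the function
$$\Psi(\zeta)=\psi(\tau)\exp\Big(-\tfrac b2(\ell+1)^2(\zeta+1/\zeta)\Big)$$
has modulus at most $1$ in the sector. On the segment $(0,\beta]$ we have $1-\tau\le\eta$, so $|\Psi|\le e^{-d}$ there.

The map $\zeta\mapsto\sqrt{\zeta^{2\gamma}-\beta^{2\gamma}}$ sends the sector, with this segment removed, conformally onto the right half-plane. The two sides of the segment go to the boundary interval between $-i\beta^\gamma$ and $i\beta^\gamma$. The point $1$ goes to $\sqrt{1-\beta^{2\gamma}}$. From there the interval has harmonic measure
$$\frac2\pi\arcsin\beta^\gamma\ge\frac{\eta}{\pi e}\ge\frac\eta9 .$$

The two-constants theorem [13] says that a holomorphic function of modulus at most $1$, with boundary modulus at most $e^{-d}$ on a set of harmonic measure $\omega$, has modulus at most $e^{-d\omega}$ at the point in question. Hence $|\Psi(1)|\le e^{-d\eta/9}$. Since $\Psi(1)=\psi(0)e^{-b(\ell+1)^2}$ and $\ell+1=\ln(2e/\eta)$, the lemma follows. ∎

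*Proof of Theorem 3.* Put $\eta=M/(8L)$ and let $\tau\in[1-\eta,1)$. To contain more than $M$ distinct words, the text must make at least $M$ fresh draws after $y_0$. This has probability at most
$$\binom LM\eta^M\le(e/8)^M\le e^{-d}.$$
So $|\psi(\tau)|\le2e^{-d}$. By Lemma 3, we may apply Lemma 4 to $\psi/2$ with $b=6S\ln(DL)$. Finally, $2e/\eta\le44L/M$. ∎

### 5.2 The Lower Bound for Hashing

Theorem 3 shows that an unbiased hash must keep its collision probabilities on random documents far longer than $M$. A single hash value, however, cannot favor many parts of a long document at once. The next lemma quantifies this.

**Lemma 5.** Let $\nu$ be a finitely supported distribution, and let $\hat\nu$ be the empirical distribution of $r\ge2$ independent samples from it. Then
$$\mathbb E\max_v\big(\sqrt{\hat\nu(v)}-\sqrt{\nu(v)}\big)^2=O(\ln r/r).$$

*Proof.* Make each value of mass at least $1/r$ a group by itself. Pool the other values greedily into groups of mass below $2/r$, all but one of which have mass at least $1/r$. There are at most $r+1$ groups.

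Relative entropy dominates squared Hellinger distance. So the Chernoff bound gives, for each group $\Gamma$,
$$\Pr\big(|\sqrt{\hat\nu(\Gamma)}-\sqrt{\nu(\Gamma)}|\ge z\big)\le2e^{-rz^2}.$$
The largest such deviation $\Delta$ therefore has $\mathbb E\Delta^2\le(1+\ln(2r+2))/r$. For a pooled value $v$, both $\sqrt{\hat\nu(v)}$ and $\sqrt{\nu(v)}$ lie in $[0,\sqrt{2/r}+\Delta]$. So the maximum in the lemma is at most $(\sqrt{2/r}+\Delta)^2$. ∎

**Theorem 4.** Let $C=10^6$, $M\ge2$, $D\ge M^6$ and $CS\ln^3M\le d\le M$. Suppose $(h,g)$ has bias at most $e^{-d}$ with law $\Phi$, and $h$ has cost $S$. Then, for each query size $f_q\le M$ and each $1\le a\le\min(f_q,M/2)$,
$$\big(\sqrt{\Phi(a)}-\sqrt{\Phi(0)}\big)^2=O\Big(\frac{aS\ln^4M}{Md}\Big).$$
The implied constant is absolute. If $\Phi(0)=0$, this bounds $\Phi(a)$ itself.

*Proof.* Use only a fixed set $V$ of $M^6$ words. Let $L$ be the largest power of two not exceeding $Md/(CS\ln^3M)$. Then $M/2<L\le M^2$.

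Let $W$ be a uniformly random text of length $L+a$ over $V$. It contains $r=\lfloor L/a\rfloor+1$ disjoint blocks of $a$ consecutive positions, and $r\ge2$. For $1\le j\le r$, let the query $q_j$ consist of block $j$ and $f_q-a$ further independent uniform words. Let $q_0$ consist of $f_q$ independent uniform words. Extend $g$ arbitrarily to tuples with repetitions.

*Step 1: the law persists on $W$.* Fix $j\ge1$. Except with probability at most $2M^{-3}\le M^{-2}$, the words of $q_j$ are distinct and the other $L$ words of $W$ avoid them. Condition on this event and on $q_j$. The other $L$ words are then independent and uniform on $V\setminus q_j$.

Hardwire block $j$ into $h$, and accept if the output equals $g(q_j)$. This is an algorithm of cost $S$ on texts of length $L$ over $V\setminus q_j$. If its input has at most $\lceil M/2\rceil$ distinct words, the full text has at most $M$ distinct words and overlap exactly $a$. The acceptance probability is then within $e^{-d}$ of $\Phi(a)$.

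Apply Theorem 3 with $\lceil M/2\rceil$ and $d/2$ in place of $M$ and $d$. Both logarithms in that theorem are at most $8\ln M$, so the error is at most
$$2\exp\Big(3072\,S\ln^3M-\frac{dM}{288L}\Big)\le2\exp(-400\ln^3M)\le M^{-2}.$$
Therefore $\Pr(h(W)=g(q_j))$ is within $2M^{-2}$ of $\Phi(a)$.

For $q_0$, condition on its words being distinct and on all of $W$ avoiding them, and also condition on the first block. The same argument shows that $\Pr(h(W)=g(q_0))$ is within $2M^{-2}$ of $\Phi(0)$.

*Step 2: the two probabilities are close.* Given the seed, the values $g(q_1),\dots,g(q_r)$ are independent and have the same distribution $\nu$ as $g(q_0)$. Let $\hat\nu$ be their empirical distribution. Since $q_0$ is independent of $W$,
$$\alpha_1:=\frac1r\sum_{j=1}^r\Pr(h(W)=g(q_j))=\mathbb E\,\hat\nu(h(W)),\qquad \alpha_0:=\Pr(h(W)=g(q_0))=\mathbb E\,\nu(h(W)).$$
The triangle inequality in $L^2$ and Lemma 5 give
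$$(\sqrt{\alpha_1}-\sqrt{\alpha_0})^2\le\mathbb E\Big(\sqrt{\hat\nu(h(W))}-\sqrt{\nu(h(W))}\Big)^2=O(\ln r/r)=O(a\ln M/L).$$

By Step 1, replacing $\alpha_1,\alpha_0$ with $\Phi(a),\Phi(0)$ changes each square root by at most $\sqrt2/M$. Since $M^{-2}\le a/L$, the squared difference is still $O(a\ln M/L)$. Substituting $L\ge Md/(2CS\ln^3M)$ completes the proof. ∎

**Corollary 1.** Let $D\ge M^6$. A length-unbiased scheme with $\Phi(0)=0$ and $\Phi(a)=\Omega(a/M)$ has cost $S=\Omega(M/\ln^4M)$.

*Proof.* Either $CS\ln^3M>M$, or Theorem 4 applies with $d=M$ and $a=1$. ∎

### 5.3 A Consequence for Counting Distinct Words

**Corollary 2.** Let $M\ge2$ and $D\ge M^2$. Suppose an algorithm of cost $S$ outputs $\hat f\in[-R,R]$, with $\mathbb E\hat f=f_x$ for every text with $f_x\le M$. Then
$$R=\Omega\big(M^2/(S\ln^3M)\big).$$
Conversely, for $1\le k\le M$, a bottom-$k$ sketch gives such an estimator with $R=2048M^2/k$.

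*Proof.* Put $N=M^2/(CS\ln^3M)$, with $C$ as in Theorem 4. Clearly $R\ge M$, so we may assume $N\ge2M$. Let $L$ be the largest power of two not exceeding $N$. Restrict the vocabulary to $L$ words.

Using one extra bit, test whether a uniformly random word $v$ occurs in the text. Accept with probability
$$\frac12+\frac{\hat f-L\,\mathbf 1[v\in x]}{2(R+L)}.$$
This algorithm has cost at most $2S$. It accepts with probability exactly $1/2$ whenever $f_x\le M$.

By Theorem 3 with $d=M$, it accepts a random text of length $L$ with probability within $1/20$ of $1/2$. On that text $|\mathbb E\hat f-\mathbb Ef_x|\le(R+L)/10$, while $\mathbb Ef_x\ge L/2$. Hence $R\ge L/3\ge N/6$.

For the converse, take $d=M$ in Lemma 2. There $Z$ is a polynomial in $\delta$ with mean $(1+\delta)^{f_x}$, so its coefficient of $\delta$ has mean $f_x$. Since $|Z-1|\le1$ on the disc $|\delta|\le\delta_0$, Cauchy's estimate bounds this coefficient by $1/\delta_0=2048M^2/k$. ∎

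## 6 Theoretical Comparisons

The table compares schemes for documents given as streams with repetitions.

| Scheme | Memory | Bias | Collision probability |
|---|---|---|---|
| Minhash [4] | 1 word | depends on $f_x$ | $a/(f_x+f_q-a)$ |
| Coordinate sampling [15] | 1 bit | none | $a/D$ |
| Padding [15] | up to $M$ words, to find $f_x$ | none | $a/(2M-a)$ |
| Theorem 1 | 2 words | none | $\Theta(a/M^2)$ |
| Theorem 2, $d=M$ | $k+1$ words | none | $\Theta(ka/M^2)$ |
| Theorem 2, $k\le d<M$ | $k+1$ words | $e^{-d}$ | $\Theta(ka/(Md))$ |

Among the unbiased schemes with constant memory, Theorem 1 improves on coordinate sampling by a factor of order $D/M^2$ when $D\gg M^2$. For $M^6\le D\le M^{O(1)}$, a word takes $O(\log M)$ bits. Theorems 2 and 4 then match within a factor $O(\log^5M)$ wherever both apply.

The price of exactness is large. With $k=d=O(\log M)$, Theorem 2 achieves the rate $a/M$ with any prescribed inverse-polynomial bias. Making the bias zero at the same rate requires nearly linear cost, by Corollary 1.

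## 7 Conclusions

The length bias of minhash can be cancelled exactly without knowing the length and without giving up mergeability. A sketch of $k+1$ words does so at the price of replacing $M$ by order $M^2/k$. For large vocabularies, this price is necessary up to logarithmic factors for all streaming algorithms, including those with several passes.

The results are theoretical, and the constants are not optimized. The lower bound concerns the collision probability of one hash, and is not a lower bound on search time. It remains open to remove the logarithmic gap, and to obtain the exact scheme from a short seed.
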